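# Bandits with Finite Memory: K + 2 states are necessary and sufficient for logarithmic regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robbins asked how well a bandit can be played with a finite memory. Cover showed that a player who can also read a clock achieves vanishing average regret, but the optimal rate has remained unknown. We determine it for every fixed number $K$ of arms and every fixed number $K+k$ of memory states. With $K$ states the regret is linear in the horizon $T$. With $K+1$ states it is $T^{1-\Theta(\Delta)}$, where $\Delta$ is the gap between optimal and suboptimal arms. With $K+2$ states, a single policy has regret $O(\log T)$ on every instance, so two bits suffice for two arms. For $k\ge2$, the optimal coefficient of $\log T$ is $\exp(\Delta^{-1/(k-1)+o(1)})$ as $\Delta\to0$. For every $k\ge0$, the minimax regret is $\Theta(T/\log^kT)$.

&nbsp;

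A stochastic bandit consists of $K$ sources of random rewards, called arms, whose means are unknown. A player pulls one arm in each round. The regret after $T$ rounds is the expected reward lost by not always pulling the best arm. With unlimited memory, the optimal regret on a fixed instance grows like $\log T$ [1, 2]. The standard policies that achieve this rate store empirical means, and their memory grows with $T$.

The problem of playing with a fixed amount of memory was posed by Robbins in 1956 [3]. If the same update rule is used in every round, a positive fraction of the pulls is in general wasted [4]. Cover [5] showed, for two arms, that this fraction can be driven to zero if the rule may depend on the round number. Corresponding results are known for hypothesis testing [6, 7, 8]; see [9] for a survey. They establish convergence without identifying the best rate.

Recent work obtains regret bounds under a different constraint. Liau, Price, Song and Yang [10] achieve logarithmic regret with $O(1)$ machine words, and Chaudhuri and Kalyanakrishnan [11] keep statistics for a bounded number of arms. These policies still store empirical means, so their number of states is unbounded. To our knowledge, it was not known whether any fixed number of states permits logarithmic regret. We show that it does, and we find the exact number needed. We also determine how each further state improves the minimax regret and the coefficient of $\log T$.

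Our methods have two main antecedents. The first is probability amplification by alternating conjunctions and disjunctions [12]. Its limits for small-memory programs are the subject of the coin problem of Brody and Verbin [13], solved sharply by Steinberger [14]. The second is the sequential test of power one [15]. Our policies combine these devices with Cover's scheme of challenging a favourite arm. The lower bounds require new arguments, which show that $K$ of the states cannot be used as workspace and which charge the player only for suboptimal pulls.

In *Finite-memory policies* we define the model. In *Convergence and rates* we explain what the classical arguments leave open. In *Optimal regret* we state the results and describe the policies. In *Conclusions* we list the remaining questions. The proofs are in the appendices.

## 1 Finite-memory policies

In Cover's formulation, memory measures what the player retains about the data. The round number carries no such information and is available for free. We measure memory by the number of states, as in [6, 7].

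### 1.1 Our setting

An *instance* consists of $K\ge2$ reward distributions on $[0,1]$, with means $\mu_1,\dots,\mu_K$ and largest mean $\mu^*$. Each pull returns an independent sample from the chosen arm. The instance has *gap at least* $\Delta$ if every arm satisfies either $\mu_a=\mu^*$ or $\mu_a\le\mu^*-\Delta$.

**Definition 1.** A *policy with $w$ states* starts in a fixed state $S_0\in\{1,\dots,w\}$. In round $t$ it draws an arm $A_t$ from a distribution determined by $(t,S_{t-1})$ and observes the reward $X_t$. It then draws $S_t\in\{1,\dots,w\}$ from a distribution determined by $(t,S_{t-1},A_t,X_t)$.

The regret is $R_T=\mathbb E\sum_{t\le T}(\mu^*-\mu_{A_t})$. We write $w=K+k$ and define

$$\mathcal R_T(k,\Delta)=\inf_{\text{policies with }K+k\text{ states}}\ \ \sup_{\text{instances with gap at least }\Delta}R_T .$$

Thus $\mathcal R_T(k,0)$ is the minimax regret. Logarithms are natural. The letters $c$ and $C$ denote positive constants that depend only on $K$ and $k$ and may change from line to line.

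*Remark 1:* Random choices are fresh in each round, so no random seed is stored outside the state. Lower bounds on $\mathcal R_T$ apply even to policies designed for the given $T$ and $\Delta$. Our policies use neither quantity.

## 2 Convergence and rates

The classical way to gain confidence without counting is to wait for a run. Suppose that a coin has heads probability $(1+d)/2$, where $d$ is the advantage of a challenger over the current favourite. Replace the favourite when $J$ tosses all give heads. Moves to a better arm are then more likely than the reverse moves by a factor exponential in $J$. If $J$ increases slowly enough, the favourite is optimal with probability tending to one.

This argument does not give logarithmic regret. A correct move also takes exponentially many attempts, so $J$ can only be of order $\log T$. For a small gap $\Delta$, the favourite remains wrong with probability $T^{-O(\Delta)}$. Our logarithmic policy uses a different challenge, which a better arm passes with constant probability and a worse arm fails in bounded expected time.

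For lower bounds, the closest result is that of Steinberger [14]. A program with a fixed number $w$ of states and $n$ tosses needs a bias of order $(\log n)^{-(w-2)}$ to distinguish two nearly fair coins. For $K=2$, this essentially gives the minimax lower bound below. Two difficulties remain. First, for general $K$ we need the exponent $w-K$, although a policy need not reserve a state for each arm. Second, the coefficient of $\log T$ depends on the information retained per *suboptimal* pull. These pulls may be scattered among all $T$ rounds, and a bound in terms of $T$ does not control them.

## 3 Optimal regret

Our main result separates three regimes.

**Theorem 1.** *Fix $K\ge2$ and $k\ge0$. There is $\Delta_0>0$ such that the following holds for every $\Delta\in(0,\Delta_0]$ and all $T\ge T_0(K,k,\Delta)$.*

*(a) If $k=0$, then $\mathcal R_T(k,\Delta)\ge c\Delta T$.*

*(b) If $k=1$, then $c\Delta\,T^{1-C\Delta}\le\mathcal R_T(k,\Delta)\le C\,T^{1-c\Delta}$.*

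*(c) If $k\ge2$, then*

$$\exp\Big(c\,\Delta^{-\frac1{k-1}}\Big)\log T\ \le\ \mathcal R_T(k,\Delta)\ \le\ \exp\Big(C\big[\Delta^{-1}\log(2/\Delta)\big]^{\frac1{k-1}}\Big)\log T .$$

*Each upper bound is attained by one policy, simultaneously for all $\Delta\in(0,1]$ and $T\ge2$.*

*Proof.* See Appendices A, B and C.

For each $\Delta$, the lower bounds use only $K$ Bernoulli instances, which do not depend on $T$. Any given policy therefore suffers the lower bound on one fixed instance for infinitely many $T$. It follows that regret $o(T)$ on every instance is possible if and only if $w\ge K+1$. Regret $O(\log T)$ on every instance is possible if and only if $w\ge K+2$.

Without a gap assumption, each additional state is worth one factor of $\log T$.

**Theorem 2.** *Fix $K\ge2$ and $k\ge0$. For all sufficiently large $T$,*

$$c\,\frac{T}{\log^kT}\le\mathcal R_T(k,0)\le C\,\frac{T}{\log^kT}.$$

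*The upper bound is attained by one policy for all $T$.*

*Proof.* See Appendices A and B.

Our policies have one *home state* for each arm and $k$ *scratch states*. In home state $a$, the policy pulls arm $a$, which we call the *leader*. The clock divides time into slots, each assigned in advance to an ordered pair $(a,b)$ of distinct arms. If $a$ is the leader when the slot begins, the scratch states are used to run a *challenge*. If the challenge passes, the policy moves to home state $b$. If it fails, the policy returns to home state $a$ for the rest of the slot. Any other leader stays at home. The scratch states need not record $a$ or $b$, since the clock determines both.

A challenge consists of *tosses*, each taking one round. In a toss, the policy pulls $a$ or $b$ with equal probability and observes a reward $X$. It declares heads with probability $X$ if it pulled $b$, and with probability $1-X$ if it pulled $a$. Hence

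$$\Pr(\text{heads})=\frac{1+d}{2},\qquad d=\mu_b-\mu_a .$$

The comparison is always with a fair coin, so no estimate of a mean has to be stored.

*Remark 2:* The two theorems have different exponents, $k-1$ and $k$. With $k$ scratch states and $e^{O(J)}$ tosses, our challenges detect a difference of order $J^{-k}$ if they are allowed to pass only rarely. Those which a better arm must pass with constant probability detect a difference of about $J^{-(k-1)}$. The lower bound in Theorem 1(c) shows that no other design improves the resulting exponent.

## 4 Conclusions

We have determined the optimal growth of regret for a fixed number of memory states and a clock. One state beyond the number of arms gives sublinear regret, and two give logarithmic regret. Further states improve the dependence on the gap, although no fixed number makes it polynomial in $1/\Delta$.

Three questions remain. The bounds in Theorem 1(c) differ by a power of $\log(1/\Delta)$ inside the exponential. We have not optimized the dependence of the constants on $K$ and $k$. Finally, for $k\ge2$ our two theorems use different policies, and we do not know whether one policy can attain both upper bounds.

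## A Proof of the upper bounds

We first define tests of levels $j=1,2,\dots$ with an integer parameter $J\ge1$. Each has a fixed scheduled length. It may fail early, but it can pass only at the end. Let $F_j(d)$ be its probability of passing, and put $\pi_j=F_j(0)$. The *reversed* test interchanges heads and tails, so it passes with probability $F_j(-d)$.

The test of level 1 passes if $J$ tosses all give heads. It uses one scratch state. The test of level $j+1$ runs $m_j=\lceil J/\pi_j\rceil$ reversed tests of level $j$ in succession. It fails as soon as one of them passes, and passes otherwise. After a copy fails, one additional state is used to wait for the next copy, pulling the leader. Thus level $j$ uses $j$ scratch states, and

$$F_1(d)=\Big(\frac{1+d}2\Big)^J,\qquad F_{j+1}(d)=\big(1-F_j(-d)\big)^{m_j}.$$

**Lemma 1.** *The test of level $j$ has length at most $e^{5jJ}$, and $e^{-4J}\le\pi_j\le2^{-J}$. For $d\in[0,1]$,*

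$$F_j(d)\ge\pi_je^{\phi_j(d)},\qquad F_j(-d)\le\pi_je^{-\phi_j(d)},\qquad\text{where }\phi_j(d)=2^{-j}\min\{dJ^j,J\}.$$

*Proof.* For $j=1$, use $1+d\ge e^{d/2}$ and $1-d\le e^{-d}$. For the inductive step, put $f(y)=-\log(1-y)$. Since $\pi_j\le f(\pi_j)\le2\pi_j$, the number $L=-\log\pi_{j+1}=m_jf(\pi_j)$ lies in $[J,4J]$. Also $m_j\le2Je^{4J}\le e^{5J}$, which gives the length bound.

The function $f$ is increasing and convex, with $f(0)=0$. Therefore

$$-\log F_{j+1}(d)\le Le^{-\phi_j(d)},\qquad-\log F_{j+1}(-d)\ge Le^{\phi_j(d)}.$$

Both right-hand sides differ from $L$ by at least $\frac J2\min\{\phi_j(d),1\}\ge\phi_{j+1}(d)$. $\square$

A *sweep* contains one slot for each ordered pair $(a,b)$, with the slots of each challenger $b$ placed consecutively.

**Lemma 2.** *Let $V$ be a nonnegative function of the leader that vanishes on optimal arms. Suppose that a challenge with $d\ge0$ passes with probability at least $\pi$, and that each slot increases $\mathbb EV$ by at most $\xi$. Then a sweep takes $\mathbb EV=g$ to at most $(1-\pi)g+K^2\xi$.*

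*Proof.* Consider the consecutive slots of one optimal challenger. Any other leader is challenged once in these slots and is replaced with probability at least $\pi$. Together they multiply $\mathbb EV$ by at most $1-\pi$. The other slots add at most $K^2\xi$. $\square$

**The first policy** ($k\ge1$). Epoch $J=1,2,\dots$ begins with $\lceil J/\pi_k\rceil$ sweeps, whose challenge is the test of level $k$ with parameter $J$. These take at most $K^2e^{(5k+5)J}$ rounds. The policy then stays at home until the epoch has lasted $\lceil K^2e^{(5k+6)J}\rceil$ rounds.

Take $V(a)=\mu^*-\mu_a$. By Lemma 1, we may apply Lemma 2 with $\pi=\pi_k$ and

$$\xi=\pi_k\sup_{0\le d\le1}de^{-\phi_k(d)}\le C\pi_kJ^{-k}.$$

After the sweeps, $\mathbb EV\le e^{-J}+CJ^{-k}$. The sweeps occupy at most a fraction $e^{-J}$ of the epoch, so the epoch has regret at most $Ce^{(5k+6)J}J^{-k}$. The epoch containing round $T$ satisfies $cT\le e^{(5k+6)J}\le CT$. Summing over epochs proves the upper bound of Theorem 2, which is trivial for $k=0$.

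Now let $k=1$, let the gap be at least $\Delta$, and let $V$ be the indicator that the leader is suboptimal. We may take $\xi=\pi_1e^{-\Delta J/2}$. Epoch $J$ then has regret at most $Ce^{11J-\Delta J/2}$. Summing gives $R_T\le CT^{1-\Delta/22}$, the upper bound of Theorem 1(b).

**The second policy** ($k\ge2$). For $J\ge8$, *stage* $J$ consists of $\lfloor1/(4J^2\pi_{k-1})\rfloor$ reversed tests of level $k-1$ with parameter $J$. This number is at least $1/(8J^2\pi_{k-1})$, because $2^J\ge4J^2$. The stage has length at most $e^{5kJ}$.

In epoch $r=8,9,\dots$, a challenge runs stages $8,\dots,r$. It fails as soon as a reversed test passes, and passes otherwise. Including the waiting state, it uses $k$ scratch states. The epoch consists of $10k$ sweeps, followed by enough rounds at home to make its length $\lceil20kK^2e^{5kr}\rceil$.

If $d\ge0$, a challenge fails with probability at most $\sum_J1/(4J^2)\le1/2$. If $d\le-\Delta$, Lemma 1 shows that it survives stage $J$ with probability at most

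$$\exp\Big(-\frac{e^{\phi_{k-1}(\Delta)}}{8J^2}\Big).$$

This is at most $e^{-J^2}$ whenever $\phi_{k-1}(\Delta)\ge\log(8J^4)$. That condition holds for all $J\ge J_\Delta$, for an integer

$$8\le J_\Delta\le C\big[\Delta^{-1}\log(2/\Delta)\big]^{1/(k-1)}.$$

Let $g_r$ be the probability that epoch $r$ begins with a suboptimal leader. For $r\ge J_\Delta$, Lemma 2 gives $g_{r+1}\le2^{-10k}g_r+Ce^{-r^2}$. Since $2^{-10k}\le e^{-5k-1}$, we obtain

$$\sum_{r\ge J_\Delta}e^{5kr}g_r\le Ce^{5kJ_\Delta}.$$

The probability of a suboptimal leader at any time in such an epoch is at most $g_r+Ce^{-r^2}$. Hence all rounds with a suboptimal leader, together with all epochs before $J_\Delta$, contribute regret at most $Ce^{5kJ_\Delta}$.

The remaining regret comes from challenges of an optimal leader by a suboptimal arm. The expected time spent in one such challenge is at most

$$\sum_{J\le J_\Delta}e^{5kJ}+\sum_{J>J_\Delta}e^{5kJ-(J-1)^2}\le Ce^{5kJ_\Delta}.$$

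At most $C\log T$ slots begin by round $T$. Thus $R_T\le Ce^{5kJ_\Delta}\log T$, the upper bound of Theorem 1(c). $\square$

## B Proof of the lower bounds in Theorems 1(a), 1(b) and 2

From now on, rewards are Bernoulli with means in $[1/4,3/4]$. We identify an instance with its vector of means.

A *$k$-program* of length $n$ has layers $0,\dots,n$. Layer 0 contains a single *live* node, the start. Each later layer contains at most $k$ live nodes and any number of *terminal* nodes. All nodes of layer $n$ are terminal. A live node either moves to a fixed node of the next layer, or pulls a specified arm and moves to a node of the next layer determined by the reward. We discard unreachable nodes, so there are at most $2(k+1)n$ terminal nodes. An *event* of the program is a set of terminal nodes.

A *randomized* program is a mixture of programs, with weights that do not depend on the instance. Run a policy from a given state and time, and stop it on reaching prescribed states or a prescribed time. If at most $k$ states allow it to continue at each later time, the result is a randomized $k$-program. Indeed, all its random choices can be drawn in advance.

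The next lemma is a relative-error form of the coin theorem [13, 14]; related estimates appear in [16]. We give a direct martingale proof.

**Lemma 3.** *Let $\|\mu-\nu\|_\infty\le\varepsilon$. Let $p(\lambda)$ be the probability that a $k$-program of length at most $n$ reaches a given terminal node $v$ under $(1-\lambda)\mu+\lambda\nu$. Then*

$$|p'|\le C\varepsilon\,p\log^k(en/p).$$

*Proof.* If $k=0$, at most one reward is read, and $|p'|\le4\varepsilon p$. Let $k\ge1$ and argue by induction. Cut the program at the layer of $v$, and let $h(x)$ be the probability of reaching $v$ from node $x$.

Fix $\lambda$. In each layer $s$ before the last, choose a live node $x_s$ that maximizes $h$. Call these nodes and $v$ *anchors*. We keep them fixed when differentiating. The value of a live node is an average of the values of its children, and terminal nodes other than $v$ have value zero. Hence the anchor values are nondecreasing from $p$ to 1.

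Starting at $x_s$ and stopping at the next anchor or terminal node defines a $(k-1)$-program. Let $q_{sy}$ be its probability of stopping at $y$, and let $u_s$ be the probability of visiting $x_s$. Differentiate $h(x_s)=\sum_yq_{sy}h(y)$, iterate, and use $\sum_yq'_{sy}=0$. This gives

$$p'=\sum_su_s\sum_yq'_{sy}\,\big(h(y)-h(x_s)\big).$$

Put $\ell=\log(en/p)$. Apply the inductive hypothesis, treating $q_{sy}\ge p/n^2$ and $q_{sy}<p/n^2$ separately. Since $z\log^{k-1}(e/z)$ is bounded on $(0,1]$, we get

$$|q'_{sy}|\le C\varepsilon\ell^{k-1}\big(q_{sy}+p/n^2\big).$$

There are at most $2kn^2$ pairs $(s,y)$, so

$$|p'|\le C\varepsilon\ell^{k-1}(\Sigma+2kp),\qquad\Sigma=\sum_su_s\sum_yq_{sy}\,|h(y)-h(x_s)|.$$

For each $s$, the increments $h(y)-h(x_s)$ have mean zero. Thus $\Sigma$ is twice the expected sum of the positive increments along a run. Because the anchor values are nondecreasing, this sum equals the largest anchor value visited, minus $p$.

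The value of $h$ along a run is a nonnegative martingale with mean $p$. It reaches level $z$ with probability at most $p/z$. Therefore $\Sigma\le2\int_p^1(p/z)\,dz\le2p\ell$, which completes the induction. $\square$

**Lemma 4.** *There is $B=B(k)$ with the following property. Let $\|\mu-\nu\|_\infty\le\varepsilon$ and $N\ge2$, and suppose that $\Lambda=\exp(B\varepsilon\log^kN)$ is at most $N$. Then every event $E$ of a randomized $k$-program of length at most $N$ satisfies*

$$P_\mu(E)\le\Lambda P_\nu(E)+N^{-3}.$$

*Proof.* By averaging, assume that the program is deterministic. Terminal nodes of $\mu$-probability below $N^{-4}/(2k+2)$ contribute at most $N^{-3}$.

For any other terminal node, put $y(\lambda)=\log(eN/p(\lambda))$. Then $y(0)\le Y:=C_1\log N$ for a constant $C_1\ge1$. Lemma 3 gives $|y'|\le C\varepsilon y^k$. Take $B=C(2C_1)^k$. As long as $y\le2Y$, we have $|y'|\le\log\Lambda\le Y$. Thus $y\le2Y$ throughout $[0,1]$, and $p(0)\le\Lambda p(1)$. $\square$

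For $\Delta\le1/(2K)$, define instances $\nu^1,\dots,\nu^K$ by

$$\nu^i_a=\begin{cases}1/4+a\Delta,&a\le i,\\1/4,&a>i.\end{cases}\tag{1}$$

Arm $i$ is the unique best arm of $\nu^i$, and the gap is $\Delta$. Any two of these instances are within $\varepsilon=K\Delta$ of each other.

Fix a policy with $w=K+k$ states. Write $P_i$ for its law under $\nu^i$, and $u_i(t,s)=P_i(S_t=s)$. Give each pair $(t,s)$ a *label* $i$ that maximizes $u_i(t,s)$, and set

$$e_t=\sum_iP_i\big(\text{the label of }(t,S_t)\text{ is not }i\big).$$

This is the smallest sum of error probabilities of any randomized guess of the instance from $S_t$. We have $e_0=K-1$. We also have $e_{t+1}\ge e_t/3$. Indeed, a guess from $S_t$ can simulate one further round under $\nu^1$, and all likelihood ratios for one round are at most 3.

The next lemma shows that only $k$ of the $K+k$ states help to reduce this error.

**Lemma 5.** *Let $\Lambda\ge1$ and $\gamma\ge0$. Suppose that $P_i(E)\le\Lambda P_j(E)+\gamma$ for all $i,j$ and all events of randomized $k$-programs of length at most $n$. Then*

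$$e_n\ge\frac1{6w\Lambda^2}-(K+n)\gamma .$$

*Proof.* Put $\eta=1/(2w\Lambda)$. We may assume $e_n<\eta$. Let $t_0$ be the first time such that $e_t<\eta$ for all $t\in[t_0,n]$. Then $t_0\ge1$ and $e_{t_0}\ge\eta/3$.

At each of these times, the states labelled $i$ have total $P_i$-probability at least $1/2$. Choose one of them, $o_i(t)$, with probability at least $1/(2w)$, and call it a *post*. The $K$ posts are distinct, and for $j\ne i$,

$$\Lambda\,u_j(t,o_i(t))\le\Lambda\eta\le u_i(t,o_i(t)).\tag{2}$$

Let $\tau_t$ be the first time from $t$ onwards at which the policy is at a post, or $n$ if there is no such time. Let $G_t$ be the sum over $i$ of the $P_i$-probability that the label at time $\tau_t$ is not $i$. Then $G_n=e_n$.

For $t<n$, start at $o_i(t)$ and let $E_{ij}$ be the event that the label at time $\tau_{t+1}$ is $j$. This is an event of a randomized $k$-program. The times $\tau_t$ and $\tau_{t+1}$ differ only if $S_t$ is a post. Hence

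$$G_{t+1}-G_t=\sum_i\sum_{j\ne i}\Big[u_i(t,o_i(t))P_i(E_{ij})-u_j(t,o_i(t))P_j(E_{ij})\Big]\ge-\gamma e_t\ge-\gamma,$$

where we used the hypothesis and (2).

Next, start at state $s$ at time $t_0$, and let $D_{si}$ be the event that the label at time $\tau_{t_0}$ is not $i$. Then

$$G_{t_0}=\sum_{i,s}u_i(t_0,s)P_i(D_{si})\ge\frac1\Lambda\Big(\sum_{i,s}u_i(t_0,s)P_1(D_{si})-K\gamma\Big).$$

The last sum is the error of a randomized guess from $S_{t_0}$, so it is at least $e_{t_0}\ge\eta/3$. Combining this with $G_n\ge G_{t_0}-n\gamma$ proves the lemma. $\square$

Apply Lemmas 4 and 5 with $N=T$ and $\varepsilon=K\Delta$. If $2BK\Delta\log^kT\le\log T$, then $\Lambda^2\le T$. For large $T$, it follows that $e_n\ge1/(12w\Lambda^2)$ for all $n<T$. The arm $A_{n+1}$ is a randomized guess from $S_n$, so $\sum_iP_i(A_{n+1}\ne i)\ge e_n$. Therefore

$$\max_iR_T(\nu^i)\ge\frac{\Delta T}{12wK}\exp\big(-2BK\Delta\log^kT\big).$$

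For fixed small $\Delta$, the cases $k=0$ and $k=1$ give the lower bounds in Theorem 1(a) and (b). The choice $\Delta=c/\log^kT$ gives the lower bound in Theorem 2. $\square$

## C Proof of the lower bound in Theorem 1(c)

We first replace the length of a program by its number of pulls. The *depth* of a node is the least number of pulls on a path from the start to that node. A layer is *active* if one of its live nodes pulls an arm.

**Lemma 6.** *Stop a $(k+1)$-program on reaching a node of depth $m$. The resulting program has at most $(m+1)^{k+1}$ active layers. Each of its reachable nodes has probability at least $4^{-m}$.*

*Proof.* In a given layer, let $c_j$ count the live nodes of depth at most $j$, for $0\le j<m$. The vector $(c_0,\dots,c_{m-1})$ is determined by at most $k+1$ depths, so it takes at most $(m+1)^{k+1}$ values. No coordinate increases after an inactive layer.

In an active layer, let $d$ be the least depth of a pulling node. For $j\le d$, every node of depth at most $j$ in the next layer is the only child of a non-pulling node of depth at most $j$. Hence $c_0,\dots,c_{d-1}$ do not increase, and $c_d$ strictly decreases. The vector thus decreases lexicographically after every active layer, which proves the first claim.

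Every reachable node has a path with at most $m$ pulls, which proves the second. $\square$

The following lemma strengthens the change-of-measure inequality behind the Lai–Robbins bound [1] when the memory is finite.

**Lemma 7.** *Let $k\ge2$, and let $\|\mu-\nu\|_\infty\le\varepsilon$ with $\varepsilon$ sufficiently small. There are $M\ge\exp(c\,\varepsilon^{-1/(k-1)})$ and $z_0$, depending only on $k$ and $\varepsilon$, such that every event $E$ of a randomized $(k+1)$-program satisfies*

$$P_\mu(E)\le e^zP_\nu(E)+\frac{3\,\mathbb E_\mu Q}{Mz}\qquad\text{for all }z\ge z_0 .$$

*Here $Q$ is the number of pulls of arms on which $\mu$ and $\nu$ differ.*

*Proof.* Draw in advance the random choices and the rewards of all arms on which $\mu$ and $\nu$ agree. By averaging, it suffices to treat a deterministic program in which $Q$ counts every pull. If the program never pulls, the claim is trivial. Otherwise $Q\ge1$ on every run. We may also assume $P_\nu(E)<e^{-z}$.

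Set

$$m=\big\lfloor\exp(c_0\varepsilon^{-1/(k-1)})\big\rfloor,\qquad N=(m+1)^{k+1},\qquad M=m^{1/4},\qquad\eta=m^{-1/2}.$$

Choose $c_0=c_0(k)$ small enough that $\exp(B\varepsilon\log^kN)\le M$. Lemma 4 then applies to $k$-programs of length at most $N$, with $M$ in place of $\Lambda$. Since $\varepsilon$ is small, we may assume that $m$ exceeds any given constant.

*Blocks.* We divide a run into blocks. From the current live node, consider the remaining program, with depths measured from that node. Stop it at depth $m$ and contract its inactive layers. By Lemma 6, the resulting length is at most $N$. Cut this program at the first layer $\tau$ by which it has stopped with $\mu$-probability at least $\eta$.

The node where the block ends is its *outcome*. There are at most $2(k+1)N$ possible outcomes. An outcome is *final* if it is terminal in the original program, and *deep* if it has depth $m$. By the choice of $\tau$, one of these two kinds has $\mu$-probability at least $\eta/2$. Unless the outcome is final, the next block starts there. A block without active layers has a single, final outcome.

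For a block with outcome $y$, let $Y=-\log P_\nu(y)$, with probabilities taken from the start of the block. Lemma 6 gives $0\le Y\le m\log4$. We claim that

$$\mathbb E_\mu Y\le3\log N+3.\tag{3}$$

This is trivial without active layers. Otherwise, let $(\alpha,\beta)$ be either ordering of $(\mu,\nu)$. Suppose that under $\alpha$ the block is live with probability at least $1/2$ in every layer before $\tau$. In each such layer, choose as anchor a live node of $\alpha$-probability at least $1/(2k+2)$. Reaching $y$ from an anchor without meeting a later anchor is an event of a $k$-program. Decomposing according to the last anchor visited and applying Lemma 4 gives

$$P_\beta(y)\le(2k+2)M\,P_\alpha(y)+N^{-2}.\tag{4}$$

The supposition holds for $\alpha=\mu$ by the choice of $\tau$. Summing (4), the $\nu$-probability of stopping before $\tau$ is at most $(2k+2)(M\eta+1/N)\le1/2$. Hence the supposition also holds for $\alpha=\nu$. By (4) in this direction, the outcomes with $P_\nu(y)\le N^{-3}$ have total $\mu$-probability at most $2/m$. This proves (3).

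*An exponential moment.* For each block, put

$$W=Y-\frac mM\,\mathbf 1\{\text{the outcome is deep}\}.$$

Then $|W|\le2m$. Let $\theta=1/(4m^2)$. Let $Z(x)$ be the $\mu$-expectation of $\exp(\theta\sum W)$, where the sum is over the blocks of a run started at node $x$. Thus $Z=1$ at terminal nodes. We show that $Z\le2$ by backward induction on the layers.

If the first block has a final outcome with probability at least $\eta/2$, then

$$Z(x)\le e^{2m\theta}(2-\eta/2)\le2 .$$

Otherwise, its outcome is deep with probability at least $\eta/2$. By (3), $\mathbb E_\mu W\le3\log N+3-m^{1/4}/2\le-1$, and so

$$Z(x)\le2\,\mathbb E_\mu e^{\theta W}\le2(1-\theta+4m^2\theta^2)=2 .$$

*Conclusion.* For a run ending in $E$, its sequence of outcomes has $\nu$-probability $\exp(-\sum Y)\le P_\nu(E)<e^{-z}$. Every block with a deep outcome makes at least $m$ pulls. Thus $\sum W\ge z-Q/M$ on $E$. By Markov's inequality,

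$$P_\mu(E)\le P_\mu\big(Q\ge Mz/2\big)+P_\mu\Big(\sum W\ge z/2\Big)\le\frac{2\,\mathbb E_\mu Q}{Mz}+2e^{-\theta z/2}.$$

For large $z$, the last term is at most $1/(Mz)\le\mathbb E_\mu Q/(Mz)$. $\square$

We now return to the policy and the instances (1). Let

$$H=\max_i\sum_{t\le T}P_i(A_t\ne i).$$

One of the instances has regret at least $\Delta H$. We may assume $H\le\log^2T$, since otherwise the desired bound holds for large $T$. There is then a time $t_1<T$ with

$$\sum_lP_l(A_{t_1+1}\ne l)\le KH/T\le T^{-1/2}.\tag{5}$$

In this appendix, let $o_l(t)$ be a most likely state at time $t$ under $P_l$, so that $u_l(t,o_l(t))\ge1/w$. Let $t_0\le t_1$ be the last time at which

$$u_j(t_0,o_i(t_0))\ge T^{-1/4}\quad\text{for some }i<j.$$

Time 0 has this property, so $t_0$ exists. Fix such an index $i$. For large $T$, the states $o_1(t),\dots,o_K(t)$ are distinct at every $t\in(t_0,t_1]$.

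Call a pair $(t,s)$ with $t_0\le t\le t_1$ *marked* if $u_l(t,s)\ge T^{-1/4}$ for some $l>i$, and let $l(t,s)$ be such an index. The pair $(t_0,o_i(t_0))$ is marked, as are all pairs $(t,o_l(t))$ with $l>i$ in this range. Call $(t,o_l(t))$ *forbidden* if $l<i$ and $t_0<t\le t_1$.

First we show that, under $P_i$, a forbidden pair is visited with probability $o(1)$. Fix $l<i$ and put $D=\lceil T^{1/8}\rceil$. Call a time $t$ *quiet* if $t+D\le T$ and

$$\sum_{r=t+1}^{t+D}P_l(A_r\ne l)\le\frac1{2w}.$$

At most $D(2wH+1)$ times are not quiet. By the choice of $t_0$, a forbidden visit to $o_l(t)$ at one of these times has $P_i$-probability at most $D(2wH+1)T^{-1/4}=o(1)$.

From $o_l(t)$ at a quiet time, the policy pulls arm $l$ in all of the next $D$ rounds with $P_l$-probability at least $1/2$. This conditional probability is the same under $P_i$, because $\nu^i_l=\nu^l_l$. These pulls are suboptimal under $P_i$. Applying this at the first quiet visit shows that such a visit has $P_i$-probability at most $2H/D=o(1)$.

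Together with (5), this shows that for large $T$ the following event has $P_i$-probability at least $1/(2w)$: the state at time $t_0$ is $o_i(t_0)$, no forbidden pair is visited, and $A_{t_1+1}=i$.

For each marked pair $(t,s)$, run the policy from that pair and stop at the next marked or forbidden pair. If there is none, stop after choosing $A_{t_1+1}$. Let $E_{ts}$ be the event that there is none and that $A_{t_1+1}=i$. At every later time up to $t_1$, the $K-1$ distinct states $o_l$ with $l\ne i$ cause a stop. Hence this is a randomized $(k+1)$-program. Decomposing according to the last marked pair visited gives

$$\frac1{2w}\le\sum_{(t,s)\text{ marked}}u_i(t,s)\,P_i(E_{ts}).$$

Apply Lemma 7 to each term, with $\mu=\nu^i$, $\nu=\nu^{l(t,s)}$, $\varepsilon=K\Delta$ and $z=\frac18\log T$. Writing $Q_{ts}$ for the corresponding number of pulls, we obtain

$$\frac1{2w}\le T^{1/8}\sum_{(t,s)}P_{l(t,s)}(E_{ts})+\frac{24}{M\log T}\sum_{(t,s)}u_i(t,s)\,\mathbb E_iQ_{ts}.\tag{6}$$

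The events $\{S_t=s\}\cap E_{ts}$ are disjoint, and each implies $A_{t_1+1}=i$. By the definition of a marked pair and by (5), the first sum in (6) is at most

$$T^{1/4}\sum_{l>i}\sum_{(t,s)}u_l(t,s)P_l(E_{ts})\le T^{1/4}\sum_{l>i}P_l(A_{t_1+1}=i)\le T^{-1/4}.$$

The programs started at successive marked pairs occupy disjoint sets of rounds. For $l>i$, the instances $\nu^i$ and $\nu^l$ agree on arm $i$, so $Q_{ts}$ counts only pulls of other arms. The second sum in (6) is therefore at most $H$.

For large $T$, we conclude that $H\ge M\log T/(96w)$. Hence

$$\max_lR_T(\nu^l)\ge\frac{\Delta}{96w}\exp\big(c\,(K\Delta)^{-1/(k-1)}\big)\log T .$$

For small $\Delta_0$, the factor $\Delta/(96w)$ is absorbed by decreasing $c$. This proves the lower bound in Theorem 1(c). $\square$
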